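# Variable screening in multivariate linear regression with infinite-variance elliptical covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how heavy the tails of elliptical covariates can be before forward regression loses the sure screening property. For normal scale mixtures, we show that the unmodified algorithm needs neither a variance nor a mean. A logarithmic moment suffices when the dimension $p$ is polynomial in the sample size, and any positive moment permits ultra-high dimension. The reason is that the irrelevant predictors selected early absorb the high-leverage observations. This detour cannot be avoided: for multivariate $t$ covariates with fewer than two degrees of freedom, a power of $\log p$ steps is sufficient and, in general, necessary. For spherical covariates of this kind, multiple correlation screening succeeds if and only if the nonzero rows of the coefficient matrix are linearly independent.

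**Keywords:** elliptical distribution; forward regression; heavy tails; multiple correlation coefficient; sure screening

## 1. Introduction

A screening method has the sure screening property if it retains all relevant predictors with probability tending to one (Fan & Lv, 2008). Wang (2009) proved this property for forward regression with normal covariates, and Kolar and Xing (2010) treated several responses. Bizuayehu et al. (2022) studied multiple correlation coefficient (MCC) screening and a multi-response algorithm that they call unified forward regression (UFR). For UFR they replaced normality by ellipticity. However, their theorem keeps a sub-Gaussian moment condition, so it covers no multivariate $t$ distribution. The recent analysis of Chen et al. (2025) has such a condition too.

It is natural to ask how much of the elliptical family can really be admitted. Least squares is sensitive to high-leverage observations, and heavy tails are usually handled by changing the method, for example through ranks (Li et al., 2012) or robust gradients (Zhou et al., 2026). We ask whether forward regression needs any change.

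The closest results are deterministic bounds for greedy selection in terms of sparse eigenvalues (Das & Kempe, 2011; Kozbur, 2017; Somani et al., 2018; Zhang, 2011). They can be combined with lower eigenvalue bounds that require no moments (Lecué & Mendelson, 2017). To guarantee success within $m$ steps, this approach needs $m\phi(m)$ to be large, where $\phi(m)$ is the smallest $m$-sparse eigenvalue of the design with unit-length columns. For spherical $t$ covariates with $\nu<2$ degrees of freedom, $\phi(m)=O_P(m^{1-2/\nu})$, because some combination of $m$ columns vanishes on the $m-1$ largest rows. The approach therefore ends at the Cauchy distribution.

In this study, we pass this barrier by analysing which irrelevant predictors the algorithm selects. After fixing notation (Section 2), we determine when MCC screening survives infinite variance (Section 3). We then prove sure screening for UFR under a logarithmic moment and bound the number of steps from both sides (Section 4). To our knowledge, these results for UFR are new even for one response. Section 5 concludes, and the proofs are in the Appendix.

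## 2. Notation and assumptions

Consider $n$ independent observations from
$$\mathbf y=B^\top\mathbf x+\boldsymbol\varepsilon,\qquad \mathbf y\in\mathbb R^q,\quad \mathbf x\in\mathbb R^p. \tag{1}$$
Let $\beta_l$ be the $l$th column and $\beta_{(k)}$ the $k$th row of $B$. Put
$$S=\{k:\beta_{(k)}\ne0\},\quad p_0=|S|\ge1,\quad \beta_{\min}=\min_{k\in S}\|\beta_{(k)}\|,\quad L=\log p,\quad d_n=\lceil n/\log n\rceil .$$

**Assumption 2.1.** We have $p\ge n$ and $\mathbf x=r\mathbf z$, where $r>0$, $\mathbf z\sim N(0,\Sigma)$ and $\boldsymbol\varepsilon\sim N(0,\Sigma_\varepsilon)$ are independent. The eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. The number $q$, the matrix $\Sigma_\varepsilon$ and the law of $r$ do not depend on $n$.

These scale mixtures are the elliptical families that are consistent across all dimensions (Kano, 1994). Some results use the following special case, which includes the multivariate $t_\nu$ distribution with $\nu<2$.

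**Assumption 2.2.** For some $0<\nu<2$, $\mathrm P(r>x)\asymp x^{-\nu}$ as $x\to\infty$. The matrix formed by the nonzero rows of $B$ does not depend on $n$.

Order the observations so that $r_1\ge\dots\ge r_n$, and let $W=\operatorname{diag}(r_1,\dots,r_n)$. The data are $X=WZ$ and $Y=XB+E$. We write $X_k$ for a column, $X_M$ for a set of columns, and $H_M$ for the projection onto the span of $X_M$. Define the Winsorized sum of squares
$$\Theta(k)=\sum_{i=1}^n\min(r_i,r_k)^2 .$$
For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

## 3. Multiple correlation coefficient

Let $H_Y$ be the projection onto the column space of $Y$. The set $\widehat S_{\rm MCC}$ consists of the $d_n$ predictors with the largest values of $\widehat\rho_k^2=\|H_YX_k\|^2/\|X_k\|^2$.

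**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, $\Sigma=I_p$ and $L=o(n^{1-\nu/2})$. Then $\mathrm P(S\subset\widehat S_{\rm MCC})$ tends to one if $\operatorname{rank}(B)=p_0$, and to zero otherwise.*

In particular, MCC screening fails whenever $q<p_0$, however strong the signal. The positive half reflects the known success of subspace methods at full rank (Davies & Eldar, 2012).

## 4. Unified forward regression

Start from $S^{(0)}=\emptyset$ and put $Q_t=I_n-H_{S^{(t)}}$. UFR forms $S^{(t+1)}$ by adding the index $a_{t+1}\notin S^{(t)}$ that most reduces $\|Q_tY\|_F^2$. Equivalently, it maximizes the gain
$$\|Y^\top Q_tX_k\|^2/\|Q_tX_k\|^2, \tag{2}$$
with $0/0=0$ and ties broken by the smallest index. For $q=1$ this is Wang's (2009) algorithm. Let
$$T=\min\{t:S\subset S^{(t)}\}.$$

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $\|B\|_F\le C$. Then $\mathrm P(T\le d_n)\to1$ under either of the following conditions.*

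*(i) $\mathrm E\log(1+r)<\infty$, $p\le n^C$ and $\beta_{\min}\ge c$.*

*(ii) $\mathrm Er^\delta<\infty$ for some $0<\delta\le2$, $L\le Cn^\xi$ and $\beta_{\min}\ge cn^{-\xi_{\min}}$, where*
$$(11+2/\delta)\,\xi+(4+4/\delta)\,\xi_{\min}<1 .$$

Part (i) allows covariates with no finite moment of any positive order. Part (ii) covers every multivariate $t$ distribution. For the Cauchy distribution it requires $13\xi+8\xi_{\min}<1$.

If $\mathrm Er^2<\infty$, the nonzero rows of $B$ are fixed and $L=o(n)$, then a bounded number of steps suffices (see Appendix A.5). The next theorem gives the cost of infinite variance.

**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\gamma>0$ satisfy $L^{1+\gamma}=o(n)$.*

*(i) If $\gamma>10+2/\nu$, or if $\nu>1$ and $\gamma>(2-\nu)/(2\nu-2)$, then $\mathrm P(T\le L^\gamma)\to1$.*

*(ii) Let $q=1$, $p_0\ge2$ and $\Sigma=I_p$. If $\gamma<(2-\nu)/(4-\nu)$, then with high probability the first $\lfloor L^\gamma\rfloor$ selected predictors are all irrelevant.*

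Thus forward regression can begin with a diverging number of mistakes and still find every relevant predictor. The ratio of the upper and lower exponents tends to one as $\nu\uparrow2$.

The main step is a criterion in terms of the realized scales.

**Proposition 4.1.** *Suppose Assumption 2.1 holds. Let $m$, $N=\lceil64mL\rceil$ and $N'$ be deterministic positive integers with $N\le N'\le n$. Put $\kappa=\Theta(m)/\Theta(N)$ and $\Gamma=\|B\|_F/\beta_{\min}$. If*
$$\eta:=\frac{L^{10}\Gamma^2\kappa N'}{m^2},\qquad \frac{mL}{\beta_{\min}^2\Theta(N)},\qquad \frac{\Gamma^2\sum_{i>N'}r_i^2}{\Theta(N)} \tag{3}$$
*all tend to zero in probability, then $\mathrm P(T\le5m)\to1$.*

The $m-1$ largest scales do not appear in (3), so they can be arbitrarily large.

The idea is as follows. Large rows inflate the denominator in (2) for a relevant predictor. This effect disappears once the selected columns form a well-conditioned spanning set on those rows. The difficulty is that (2) favours columns that are unusually small there. If the conditioning stays poor, however, many selected columns must lie in a thin slab. We show that such columns have many disjoint, comparably likely translates that would also have been selected. This is incompatible with only $5m$ columns being selected in total.

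## 5. Conclusion

Forward regression keeps the sure screening property for normal scale mixtures far beyond finite variance, while MCC screening can fail completely. The results concern the solution path, and we have not analysed stopping by BIC. The exponents in the upper bounds are not optimized. The exact power of $\log p$ in Theorem 4.2 remains open, as does the question of whether the logarithmic moment can be dropped.

## Appendix

### A.1 Three lemmas

Given $m$, the superscripts $+$ and $-$ denote the first $m$ rows and the remaining rows of a vector or matrix.

**Lemma A.1.** *Let Assumption 2.1 hold and $N=\lceil64mL\rceil\le n$. Conditionally on any scales, the following hold with high probability.*

*(a) For all $|M|\le6m$,*
$$\lambda_{\min}(X_M^\top X_M)\ge c\Theta(N),\qquad \|X_M^-\|^2\le CL\Theta(m),\qquad \|Z_M^+\|^2+\|H_ME\|_F^2\le CmL .$$

*(b) If $m\to\infty$, then for all $|M|=4m$ the eigenvalues of $Z_M^+Z_M^{+\top}$ are at least $\tau_{\min}p^{-5}$, and at most $160L$ of them are below $\tau_{\min}m/16$.*

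*Proof.* Let $D$ be diagonal and let $G$ be a standard normal matrix with $k$ columns. The Chevet–Gordon inequalities (Gordon, 1985) and Gaussian concentration give, with probability at least $1-2e^{-x^2/2}$,
$$\sup_{\|b\|=1}\big|\,\|DGb\|-\|D\|_F\big|\le\|D\|(\sqrt k+1+x). \tag{A1}$$

(a) It suffices to treat $|M|=6m$. Write $Z_M=G\Sigma_{MM}^{1/2}$ and take $x^2=14mL$, which permits a union bound over $p^{6m}$ sets. For large $n$, the right side of (A1) is at most $4\|D\|\sqrt{mL}$.

For the first claim, take $D=\operatorname{diag}\{\min(r_i,r_N)\}$, for which $\|D\|_F^2=\Theta(N)\ge64mL\|D\|^2$. For the second, take $D=\operatorname{diag}(r_{m+1},\dots,r_n)$, for which $\|D\|_F^2\le\Theta(m)$ and $\|D\|^2\le\Theta(m)/m$. For $Z_M^+$, take $D=I_m$. The bound on $H_ME$ follows from a chi-square tail bound conditional on $X$ and the same union bound.

(b) Let $G$ be $m\times4m$ with singular values $s_i$. The function $\{\sum_i(\sqrt m/2-s_i)_+^2\}^{1/2}$ is 1-Lipschitz in the Frobenius norm. By (A1) applied to $G^\top$, it vanishes with probability at least $1/2$. Its square therefore exceeds $10mL$ with probability at most $p^{-5m}$. Outside that event, at most $160L$ of the $s_i$ are below $\sqrt m/4$.

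Next, $\operatorname{tr}(GG^\top)^{-1}$ is a sum of $m$ reciprocals of $\chi^2_{3m+1}$ variables, and $\mathrm P(\chi^2_{3m+1}\le p^{-4})\le p^{-6m}$. Hence $\min_i s_i^2\ge p^{-5}$ except with probability $mp^{-6m}$. A union bound over $p^{4m}$ sets finishes the proof. ∎

**Lemma A.2.** *Let Assumption 2.2 hold and put $a=2/\nu$. Then $\sum_ir_i^2=O_P(n^a)$, and $n^a/r_k^2=O_P(1)$ for fixed $k$. If $k\to\infty$ and $k=o(n)$, then with high probability $r_k^2\asymp(n/k)^a$ and $\Theta(k)\asymp n^ak^{1-a}$.*

*Proof.* The number of scales above a large $x$ is binomial with mean of order $nx^{-\nu}$. This gives the claims on $r_k$, and $\Theta(k)\ge kr_k^2$. The sum $\sum_i\min(r_i,x)^2$ has mean $O(nx^{2-\nu})$ and variance $O(nx^{4-\nu})$. Apply Chebyshev's inequality with $x=C(n/k)^{1/\nu}$ to bound $\Theta(k)$. Apply Markov's inequality with $x$ a large multiple of $n^{1/\nu}$ to bound $\sum_ir_i^2$. ∎

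**Lemma A.3.** *Let $\mu=N(\zeta,s^2I_n)$ with $s^2\ge\tau_{\min}$. Let $e$ be a unit vector and $K$ a positive integer. Suppose $0<Kw\le L^{-1/2}$ and $\|v_1\|,\dots,\|v_q\|\le L^{-1/2}$. For a Borel set $\mathcal C$, let $\mathcal D$ consist of the $z$ with $|e^\top z|\le w$ such that, for each $h=1,\dots,K$, at least one of the $4q$ points $z\pm v_l\pm3hwe$ lies in $\mathcal C$. Then*
$$\mu(\mathcal D)\le CK^{-1}\mu(\mathcal C)+2(q+1)p^{-2}.$$

*Proof.* Remove from $\mathcal D$ the points with $|v^\top(z-\zeta)|>2s\sqrt L\|v\|$ for some $v\in\{e,v_1,\dots,v_q\}$. Their measure is at most $2(q+1)p^{-2}$. Call the remainder $\mathcal D'$.

For $z\in\mathcal D'$ and any shift $b=\pm v_l\pm3hwe$, the density at $z+b$ is at least $\exp\{-8/s-8/(s^2L)\}\ge c$ times the density at $z$. For fixed $l$ and fixed signs, the $K$ translates of $\mathcal D'$ are disjoint, since they lie in disjoint slabs. Summing over all shifts gives
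$$K\mu(\mathcal D')\le\sum_b\mu\{\mathcal D'\cap(\mathcal C-b)\}\le c^{-1}\sum_b\mu\{(\mathcal D'+b)\cap\mathcal C\}\le4qc^{-1}\mu(\mathcal C).\qquad∎$$

### A.2 Proof of Theorem 3.1

Put $a=2/\nu$. By interlacing, the $i$th largest eigenvalue of $W(I_n-H_Y)W$ is at least $r_{i+q}^2$.

*Full rank.* For $k\in S$ there is a fixed vector $\omega$ with $X_k=Y\omega-E\omega$. Hence
$$1-\widehat\rho_k^2\le\|E\omega\|^2/\|X_k\|^2=O_P(n^{1-a}).$$
For $j\notin S$, $Z_j$ is independent of $(W,Y)$. Conditionally, $\|(I_n-H_Y)X_j\|^2$ therefore dominates $r_{h+q}^2\chi_h^2$, where $h=\lceil40L\rceil$. We have $\mathrm P(\chi_h^2\le h/2)\le e^{-h/16}\le p^{-2}$. Also, all $\|X_j\|^2\le8L\sum_ir_i^2$ with high probability. Lemma A.2 gives
$$\max_{j\notin S}(1-\widehat\rho_j^2)^{-1}=O_P(L^a).$$
Since $L^a=o(n^{a-1})$, the relevant predictors are ranked first with high probability.

*Deficient rank.* There is $k\in S$ whose coordinate vector is outside the column space of $B$. Given $(W,ZB,E)$, the vector $Z_k$ is normal with covariance $s^2I_n$ for a fixed $s>0$. If $v$ is a leading unit eigenvector of $W(I_n-H_Y)W$, then $\|(I_n-H_Y)X_k\|^2\ge r_{q+1}^2(v^\top Z_k)^2$. Since $\|X_k\|^2=O_P(n^a)$, we get $(1-\widehat\rho_k^2)^{-1}=O_P(1)$.

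Let $y$ be a column of $Y$ with a nonzero coefficient vector, and now let $h=\lceil(\log\log n)^{1/2}\rceil$. By Lemma A.2, $n^a/\|y\|^2=O_P(1)$ and $\sum_{i>h}y_i^2=o_P(n^a)$. Moreover, $\sum_{i\le h}(y_i/r_i)^2\le Ch$ with high probability. For $j\notin S$, consider the event
$$\max_{i\le h}|Z_{ij}-y_i/r_i|\le1/h,\qquad \sum_{i>h}r_i^2Z_{ij}^2\le2\Theta(h).$$
Given $(W,Y)$, these events are independent and have probability at least $e^{-Ch\log h}\ge(\log n)^{-1/2}$. So more than $d_n$ of them occur with high probability. On each of them,
$$1-\widehat\rho_j^2\le\frac{\|X_j-y\|^2}{\|y\|^2}\le\frac{h^{-2}\sum_ir_i^2+4\Theta(h)+2\sum_{i>h}y_i^2}{\|y\|^2}=o_P(1).$$
Hence $k\notin\widehat S_{\rm MCC}$ with high probability. ∎

### A.3 Proof of Proposition 4.1

By conditioning and passing to subsequences, we may treat the scales as deterministic, with the quantities in (3) tending to zero. Since $N'\ge m$, $\kappa\ge1$ and $p_0\le\Gamma^2$,
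$$p_0\kappa L^{10}\le\Gamma^2\kappa L^{10}\le\eta m=o(m). \tag{A2}$$
Let $u_l$ be $Z\beta_l$ with its entries after row $N'$ set to zero. Put
$$b_l=X\beta_l-Wu_l,\qquad v_l=(2\tau_{\max}LN'\|B\|_F^2)^{-1/2}u_l .$$
Let $\Omega$ be the event that the conclusions of Lemma A.1 hold and that, for all $k\in S$ and $l\le q$,
$$\|Z_k^+\|^2\le Cm,\quad \|v_l\|\le L^{-1/2},\quad \|b_l\|^2\le\epsilon_n\beta_{\min}^2\Theta(N),\quad |E_l^\top b_l|\le\sqrt L\|b_l\| . \tag{A3}$$
If $\epsilon_n\to0$ slowly enough, then $\mathrm P(\Omega)\to1$. This follows from Gaussian tail bounds, Markov's inequality and the third condition in (3).

In Steps 1–4 we work on $\Omega\cap\{T>5m\}$ with $n$ large. All estimates are uniform in $t\le5m$.

*Step 1: The gains.* Let $G_t$ be the maximum of (2). Put
$$F_t=\|Q_tXB\|_F^2,\qquad D_t=\max_{k\in S}\|Q_tX_k\|^2 .$$
Let $B_U$ consist of the rows of $B$ in the nonempty set $U=S\setminus S^{(t)}$. By Lemma A.1(a),
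$$F_t\ge c\Theta(N)\|B_U\|_F^2\ge c\beta_{\min}^2\Theta(N). \tag{A4}$$
The columns of $Q_tXB$ lie in the span of $X_{S\cup S^{(t)}}$. So (3) and (A4) give $|\langle Q_tXB,E\rangle|\le(CmLF_t)^{1/2}=o(F_t)$. It follows that
$$\Delta_t:=\|Q_tY\|_F^2-\|E\|_F^2=F_t+2\langle Q_tXB,E\rangle-\|H_{S^{(t)}}E\|_F^2=\{1+o(1)\}F_t .$$
As usual in the analysis of greedy selection, the Cauchy–Schwarz inequality gives
$$F_t/2\le\langle Q_tY,X_UB_U\rangle\le(p_0G_tD_t)^{1/2}\|B_U\|_F .$$
With (A4), this yields
$$G_t/F_t\ge c\Theta(N)/(p_0D_t). \tag{A5}$$
On the other hand, $G_t=\Delta_t-\Delta_{t+1}$ and $F_t\le p_0\|B\|_F^2D_t$. Hence, for $t_0<5m$,
$$\sum_{t=t_0}^{5m-1}\frac{G_t}{F_t}\le2\log\frac{\Delta_{t_0}}{\Delta_{5m}}\le2\log\frac{Cp_0\Gamma^2D_{t_0}}{\Theta(N)} . \tag{A6}$$

*Step 2: Failure forces poor conditioning on the large rows.* For $t\ge4m$, let $A_t=Z_{S^{(t)}}^+Z_{S^{(t)}}^{+\top}$. For any $z\in\mathbb R^n$, the selected columns with coefficients $Z_{S^{(t)}}^{+\top}A_t^{-1}z^+$ fit the first $m$ entries of $Wz$ exactly. Therefore
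$$\|Q_tWz\|\le\|(Wz)^-\|+\{CL\Theta(m)/\lambda_{\min}(A_t)\}^{1/2}\|z^+\| . \tag{A7}$$
In particular,
$$D_t\le CL\Theta(m)\{1+m/\lambda_{\min}(A_t)\}. \tag{A8}$$
By (A2), (A8) and Lemma A.1(b), the argument of the last logarithm in (A6) is at most $p^8$ when $t_0=4m$.

Call a step $t\in[4m,5m)$ *slow* if $G_t\le64LF_t/m$. By (A6), at least $3m/4$ steps are slow. At a slow step, (A5) and (A8) give $1+m/\lambda_{\min}(A_t)\ge cm/(p_0\kappa L^2)$, and the right side diverges. Thus
$$\lambda_{\min}(A_t)\le Cp_0\kappa L^2=o(m). \tag{A9}$$

Let $V$ be spanned by the eigenvectors of $A_{4m}$ with eigenvalue below $\tau_{\min}m/16$. Since $A_t\succeq A_{4m}$, (A9) and Lemma A.1(b) give $1\le\dim V\le160L$. Let $\widetilde A_t$ be the compression of $A_t$ to $V$, and let $\sigma_t=\lambda_{\min}(\widetilde A_t)$. We claim that
$$\sigma_t\le CL\,\lambda_{\min}(A_t). \tag{A10}$$
Write $f=f_1+f_2$ with $f_1\in V$ and $f_2\perp V$. Then $f^\top A_tf\ge f^\top A_{4m}f\ge cm\|f_2\|^2$. Since $\|A_t\|\le CmL$,
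$$\sqrt{\sigma_t}\,\|f_1\|\le\|A_t^{1/2}f\|+\sqrt{CmL}\,\|f_2\|\le C\sqrt L\,\|A_t^{1/2}f\| .$$
The same final bound holds for $\sqrt{\sigma_t}\|f_2\|$, because $\sigma_t\le CmL$. This proves (A10).

*Step 3: Many selected columns lie in thin slabs.* We divide time by determinant doubling, a device used for linear bandits by Abbasi-Yadkori et al. (2011). Set $t_1=4m$, and let $t_{i+1}$ be the first $t>t_i$ with $\det\widetilde A_t>2\det\widetilde A_{t_i}$. Epoch $i$ consists of the steps $t_i\le t<\min(t_{i+1},5m)$.

The eigenvalues of $\widetilde A_t$ lie in $[\tau_{\min}p^{-5},CmL]$, and $\dim V\le160L$. So the number of epochs is at most a deterministic $J=\lceil CL^2\rceil$.

Let $e_i\in V$ be a unit eigenvector of $\widetilde A_{t_i}$ for $\sigma_{t_i}$, chosen by a fixed measurable rule and extended by zeros to $\mathbb R^n$. Put $w_i^2=8J\sigma_{t_i}/m$.

Within epoch $i$, all eigenvalues of $\widetilde A_{t_i}^{-1}\widetilde A_t$ are at least one and their product is at most two. Hence $\widetilde A_t\preceq2\widetilde A_{t_i}$. The sum of $(e_i^\top Z_{a_{t+1}})^2$ over the epoch, without its last step, is therefore at most $\sigma_{t_i}$. So at most $m/(8J)+1$ steps of the epoch have $|e_i^\top Z_{a_{t+1}}|>w_i$.

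Call a step $t$ in epoch $i$ *marked* if it is slow, $a_{t+1}\notin S$ and $|e_i^\top Z_{a_{t+1}}|\le w_i$. The number of marked steps is at least
$$3m/4-m/8-J-p_0\ge m/2 .$$

*Step 4: Translates of a marked column also win.* Let $K=\lceil L^2\eta^{-1/4}\rceil$. Fix a marked step $t$ in epoch $i$, and let $j=a_{t+1}$. Since $\sigma_{t_i}\le\sigma_t$, (A9), (A10) and (A2) give
$$LK^2w_i^2\le CK^2p_0\kappa L^6/m\le C\eta^{1/2}\le1. \tag{A11}$$
Consider the quadratic form
$$\psi_t(z)=\|Y^\top Q_tWz\|^2-G_t\|Q_tWz\|^2 . \tag{A12}$$
It vanishes at $Z_j$. Whenever it is positive, $Wz$ has gain greater than $G_t$.

Choose $l$ with $f_l:=\|Q_tX\beta_l\|^2\ge F_t/q$. By (A3) and (A4), $\|b_l\|^2=o(f_l)$. We also have $|E_l^\top Q_tX\beta_l|=o(f_l)$, as in Step 1, and
$$|E_l^\top Q_tb_l|\le|E_l^\top b_l|+\|H_{S^{(t)}}E_l\|\,\|b_l\|=o(f_l).$$
Thus $Y_l^\top Q_tWu_l$ and $\|Q_tWu_l\|^2$ both equal $\{1+o(1)\}f_l$. Since $G_t=o(F_t)$ at a slow step, $\psi_t(u_l)\ge cF_t^2$. By (A4),
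$$\psi_t(v_l)\ge\frac{cF_t\Theta(N)}{LN'\Gamma^2}.$$
By (A7) and (A10), $\|Q_tWe_i\|^2\le CL^2\Theta(m)/\sigma_{t_i}$. So, for $h\le K$,
$$-\psi_t(3hw_ie_i)\le9K^2w_i^2G_t\|Q_tWe_i\|^2\le\frac{CK^2L^5\Theta(m)F_t}{m^2}\le C\eta^{1/2}\psi_t(v_l).$$
The average of $\psi_t$ over the four points $Z_j\pm v_l\pm3hw_ie_i$ equals $\psi_t(v_l)+\psi_t(3hw_ie_i)$, which is positive. Hence, for each $h\le K$, one of these points has $\psi_t>0$.

*Step 5: Counting.* We decouple by running the algorithm with a column removed, in the spirit of Tropp and Gilbert (2007). Fix $j\notin S$, and condition on $E$ and all columns of $Z$ except $Z_j$. This fixes $Y$ and $v_1,\dots,v_q$. The conditional law $\mu_j$ of $Z_j$ is normal with covariance $s_j^2I_n$, where $s_j^2=1/(\Sigma^{-1})_{jj}\ge\tau_{\min}$. Let $\mathcal C_j$ be the set of values of $Z_j$ for which $j\in S^{(5m)}$.

Run UFR without column $j$, and compute $e_i$ and $w_i$ from that path. They do not depend on $Z_j$. For $i\le J$, let $\mathcal D_{ji}$ be the set of Lemma A.3 built from $\mathcal C_j$, $e_i$, $w_i$, $K$ and $v_1,\dots,v_q$. Take $\mathcal D_{ji}=\emptyset$ if these objects are undefined or violate the hypotheses of the lemma.

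Whatever the value of $Z_j$, the full path agrees with the path without $j$ until $j$ is selected. Suppose that $\Omega\cap\{T>5m\}$ occurs and that $j$ is selected at a marked step $t$ in epoch $i$. Then the two paths give the same $e_i$ and $w_i$, because $t_i\le t$. Moreover, every $z$ with $\psi_t(z)>0$ lies in $\mathcal C_j$: if $Z_j$ is replaced by $z$, then $j$ either enters earlier or wins at step $t$. By (A3), (A11) and Step 4, $Z_j\in\mathcal D_{ji}$.

Distinct marked steps select distinct columns. Lemma A.3 now gives
$$\frac m2\,\mathrm P(\Omega,\,T>5m)\le\sum_{j\notin S}\sum_{i\le J}\mathrm E\,\mu_j(\mathcal D_{ji})\le\frac{CJ}{K}\sum_{j\notin S}\mathrm P(j\in S^{(5m)})+\frac{CJ}{p}.$$
The last sum is at most $5m$. Since $J/K\le C\eta^{1/4}\to0$ and $J=o(p)$, the proposition follows. ∎

### A.4 Proof of Theorem 4.1

Apply Proposition 4.1 with $N'=n$ and $m=\lceil\alpha_nn\rceil$. In both cases below, $\alpha_nn\to\infty$ and $\alpha_nL/\beta_{\min}^2\to0$. Hence $N=o(n)$, $5m\le d_n$ for large $n$, and $\Theta(N)\ge cn$ with high probability. The second and third conditions in (3) follow, so only $\eta$ remains to be checked.

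(i) Take $\alpha_n=2\mathrm P(r>n^{1/10})+(\log n)^{-2}$. The logarithmic moment implies $\alpha_n\log n\to0$. The number of scales above $n^{1/10}$ is binomial with mean at most $m/2$. So, with high probability, $r_m\le n^{1/10}$ and $\kappa\le Cn^{1/5}$. Then $\eta\le C(\log n)^{14}n^{-4/5}\to0$.

(ii) Take $\alpha_n=n^{-\xi-2\xi_{\min}-\epsilon}$ with $\epsilon>0$ small. In the same way, $r_m\le C\alpha_n^{-1/\delta}$ with high probability. Hence
$$\Theta(m)\le r_m^{2-\delta}\sum_ir_i^\delta=O_P(n\alpha_n^{1-2/\delta}),\qquad \eta=O_P\big(n^{10\xi+2\xi_{\min}-1}\alpha_n^{-1-2/\delta}\big).$$
The exponent of $n$ is $(11+2/\delta)\xi+(4+4/\delta)\xi_{\min}-1+(1+2/\delta)\epsilon$, which is negative for small $\epsilon$. ∎

### A.5 Proof of Theorem 4.2

Put $a=2/\nu$. Take $m=\lfloor L^\gamma/5\rfloor$ in (i) and $m=\lfloor L^\gamma\rfloor$ in (ii). Then $N=\lceil64mL\rceil=o(n)$. Choose $N'=o(n)$ with $N'/N\to\infty$ and $N'/N=L^{o(1)}$. By Lemma A.2, the second and third quantities in (3) tend to zero in probability.

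**Part (i).** Lemma A.2 gives $\kappa=O_P(L^{a-1})$. So $\eta=O_P(L^{10+a-\gamma+o(1)})$, and Proposition 4.1 applies when $\gamma>10+a$.

For $\nu>1$, the classical argument in Step 1 of Appendix A.3 is enough. That step used only Lemma A.1(a), $p_0\le m$ and the second condition in (3). Put $\Lambda=D_0/\Theta(N)$. If $T>5m$, then (A5), (A6) and $D_t\le D_0$ give
$$m\le C\Lambda\log(C\Lambda).$$
Here $\Lambda=O_P(N^{a-1})$. The inequality thus fails with high probability when $\gamma>(1+\gamma)(a-1)$, that is, when $\gamma>(2-\nu)/(2\nu-2)$.

If instead $\mathrm Er^2<\infty$, then $\Lambda\le C$ with high probability and a large constant $m$ suffices. This proves the remark before the theorem.

**Part (ii).** Divide $W$ and $E$ by $n^{1/\nu}$. This leaves the path unchanged and removes the factors $n^a$ from Lemma A.2. Write $y=Y$ and $\beta=B$.

Run forward regression on the irrelevant columns only. Let $Q_t$, $G_t$ and $\psi_t$, defined as in (A12), refer to that run, and put $R_t=\|Q_ty\|^2$. It suffices to show that $\psi_t(Z_k)<0$ for all $k\in S$ and $t<m$, since the full path then agrees with this one for $m$ steps. All statements below hold with high probability, uniformly in $t<m$.

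*Step 1: An upper bound for $\psi_t$.* Let $\mu=N(0,I_n)$ and
$$\mathcal C=\{z:\psi_t(z)>0\text{ for some }t<m\}.$$
Add one more independent irrelevant column. Any of the $p-p_0+1$ columns that lies in the set $\mathcal C$ built from the others is selected within $m$ steps. By exchangeability, $\mathrm E\mu(\mathcal C)\le m/(p-p_0+1)$. Hence $\mu(\mathcal C)\le p^{-1/2}$.

Let $h=\lceil L/(\log L)^2\rceil$ and $D=\operatorname{diag}\{\min(1,r_h/r_i)\}$. Suppose that some $b$ has $\|b\|^2=L/16$ and $\psi_t(b)>4G_t\Theta(h)$. Let $g\sim\mu$. The term of $\psi_t(b+Dg)$ that is linear in $g$ is nonnegative with probability at least $1/2$. By Markov's inequality, $\|WDg\|^2\le4\Theta(h)$ with probability at least $3/4$. So $N(b,D^2)$ gives $\mathcal C$ probability at least $1/4$.

The Kullback–Leibler divergence of $N(b,D^2)$ from $\mu$ is then at least $L/8-\log2$. But direct calculation bounds it by
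$$\|b\|^2/2+h\log(r_1/r_h)=L/32+o(L),$$
a contradiction. By homogeneity,
$$\psi_t(z)\le G_t\rho\|z\|^2\ \text{ for all }z,\qquad\text{where }\rho=64\Theta(h)/L=L^{-a+o(1)}. \tag{A13}$$

*Step 2: A lower bound for $G_t$.* We have $\|E\|^2=O_P(n^{1-a})=o_P(N^{1-a})$. Lemma A.1(a) therefore gives $R_t\ge cN^{1-a}$.

Let $u$ be $Z\beta$ with its entries after row $N'$ set to zero. Then $\|u\|^2\le CN'$ and $\|y-Wu\|^2\le R_t/4$. Applying (A13) to $u$ gives $R_t^2/4\le G_t(9R_t/4+C\rho N')$. Thus $G_t>0$ and
$$R_t/G_t\le m^aL^{o(1)}. \tag{A14}$$

*Step 3: The relevant columns lose.* Let $P_t$ be the matrix of the quadratic form $\rho\|z\|^2-\psi_t(z)/G_t$. It is positive semidefinite by (A13). It equals $W^2+\rho I_n$ minus a positive semidefinite matrix of rank at most $m$. Its leading $N'\times N'$ block therefore has at least $m$ eigenvalues that are at least $r_{2m}^2$.

Fix $k\in S$, and let $z'$ be $Z_k$ with its entries after row $N'$ set to zero. Condition on $W$, $Z\beta$, $E$ and the irrelevant columns, which determine $P_t$. Then $Z_k$ is normal with covariance $(1-\beta_k^2/\|\beta\|^2)I_n$, where $\beta_k$ is the $k$th entry of $\beta$. This covariance is nondegenerate because $p_0\ge2$.

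A noncentral chi-square variable stochastically dominates the central one. So $z'^\top P_tz'\ge cmr_{2m}^2$ except with conditional probability $e^{-m/16}$, which permits a union bound over $t$ and $k$. Here $mr_{2m}^2\asymp m^{1-a}$.

The hypothesis on $\gamma$ reads $\gamma<(a-1)/(2a-1)$. It implies $\rho\|z'\|^2\le mL^{1-a+o(1)}=o(m^{1-a})$. Therefore $-\psi_t(z')/G_t\ge cm^{1-a}$. Factoring this difference of squares gives
$$\|Q_tWz'\|-G_t^{-1/2}|y^\top Q_tWz'|\ge cm^{1-a}/\|X_k\|, \tag{A15}$$
where $\|X_k\|=O_P(1)$.

By (A14) and Lemma A.2, replacing $z'$ by $Z_k$ changes the left side of (A15) by at most
$$\{1+(R_t/G_t)^{1/2}\}\,\|W(Z_k-z')\|\le m^{a/2}(mL)^{(1-a)/2}L^{o(1)}.$$
This is $o(m^{1-a})$, because $\gamma(2a-1)<a-1$. The left side of (A15) thus stays positive at $Z_k$, so $\psi_t(Z_k)<0$. ∎
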